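# Gaussian Domination of Langevin Increments and the Wasserstein-$q$ Error of Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Along a stationary Langevin diffusion, the increment of an observable is known to have no larger mean square than its Gaussian linearization. We show that, for log-concave targets, the square can be replaced by any convex function. The observable may be vector-valued, and the constant is optimal at every time. Without log-concavity, the second moment is the only one for which the comparison holds. As an application, we couple Langevin Monte Carlo with exact samples so that the error is linear in the step size and has Gaussian tails. This extends the recent average-smoothness bound from $\mathsf W_2$ to every $\mathsf W_q$ with $q\ge2$, with no condition on third derivatives.

## 1 Introduction

Let $\pi\propto e^{-f}$ be a probability density on $\mathbb R^p$. Given a step size $h>0$ and independent standard Gaussian vectors $\xi_k$, Langevin Monte Carlo (LMC) produces approximate samples from $\pi$ by the recursion

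$$\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h}\,\xi_{k+1}.$$

This is the Euler scheme for the reversible diffusion $dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dW_t$. We always take $L_0\sim\pi$.

Suppose that the spectrum of $\nabla^2f$ lies in $[m,M]$, and put $\varkappa=M/m$. Durmus et al. (2019) bounded the $\mathsf W_2$ discretization error by a multiple of $\sqrt{\varkappa hp}$. Pedrotti & Whalley (2026) obtained $6h\sqrt{\varkappa Mp}$, which is linear in $h$. Following Dalalyan & Karagulyan (2026), Anonymous (2026) replaced $M$ in this expression by an average smoothness constant $M_{\rm av}$. That refinement rests on the inequality

$$\|\psi(L_t)-\psi(L_0)\|_{\mathbb L_2}\le\sqrt{2t}\,\|\nabla\psi(L_0)\|_{\mathbb L_2}.\tag{1}$$

The right-hand side of (1) is the $\mathbb L_2$ norm of $\sqrt{2t}\,\nabla\psi(L_0)^\top\xi$, where $\xi$ is an independent standard Gaussian vector. This is the increment one gets by dropping the drift and linearizing $\psi$. We ask whether (1) reflects a comparison of the two whole distributions: *is the true increment dominated by its Gaussian linearization in the convex order?*

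We prove that it is when $f$ is convex, and that for general $f$ every moment other than the second can violate the comparison. We then use the convex order to control all moments of the LMC error. We know of no earlier $\mathsf W_q$ bound with $q>2$ that is linear in $h$ when the only smoothness assumption is a Lipschitz gradient.

Some cases of the comparison are known (Table 1). For Gaussian $\pi$, it follows from the rotation argument of Maurey and Pisier (Pisier, 1986). The contraction theorem of Caffarelli (2000) transfers the limit $t=\infty$ to strongly log-concave targets, but it does not relate the two diffusions at finite times. The first absolute moment of a scalar increment follows, by the co-area formula, from the sharp form that De Ponti & Mondino (2021) gave to an estimate of Ledoux (1994). Other scalar moments, with non-sharp constants, can be obtained from Lyons & Zheng (1988) or Alonso-Ruiz et al. (2020). Derivatives of transition kernels have also been used to prove vector-valued Poincaré inequalities, by Ivanisvili et al. (2020) on the discrete cube and in the preprint arXiv:2612.30314. Our argument is in the same spirit.

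**Table 1.** Comparisons of $\psi(L_t)-\psi(L_0)$ with its linearization that have the sharp constant.

| Reference | Target | Observable | Test function |
|---|---|---|---|
| Pisier (1986) | Gaussian | vector | any convex function |
| De Ponti & Mondino (2021) | log-concave | scalar | absolute value |
| Anonymous (2026) | arbitrary | scalar | square |
| This work | log-concave | vector | any convex function |

**Notation.** The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. We set $\|X\|_{\mathbb L_q}=(\mathbf E\|X\|^q)^{1/q}$ and write $\mathsf W_q$ for the associated Wasserstein distance. The Jacobian matrix of $\psi$ is $D\psi$. The letter $\xi$ denotes an $\mathcal N(0,\mathbf I_p)$ vector independent of everything else, and $\gamma_q$ is the $\mathbb L_q$ norm of an $\mathcal N(0,1)$ variable. For integrable vectors in $\mathbb R^n$, $U\le_{\rm cx}V$ means that $\mathbf E\Phi(U)\le\mathbf E\Phi(V)$ for every convex $\Phi:\mathbb R^n\to\mathbb R$. The diffusion has generator $\mathfrak L=\operatorname{tr}\nabla^2-\nabla f^\top\nabla$ and semigroup $P_t$, and $L^x$ is the solution started at $x$.

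## 2 Main results and discussion

For $t>0$, define

$$\tau_0(t)=\sqrt{2t},\qquad \tau_m(t)=\frac{\arccos(e^{-mt})}{\sqrt m}\quad(m>0).$$

In both cases $\tau_m'(t)=\big(2\int_0^te^{2ms}ds\big)^{-1/2}$, so $\tau_m(t)\le\sqrt{2t}$.

**Theorem 1.** *Let $m\ge0$, and let $f\in C^1(\mathbb R^p)$ be such that $f-\frac m2\|\cdot\|^2$ is convex. Let $\psi\in C^1(\mathbb R^p;\mathbb R^n)$, with $\psi$ and $D\psi$ integrable under $\pi$. Then, for every $t>0$,*

$$\psi(L_t)-\psi(L_0)\ \le_{\rm cx}\ \tau_m(t)\,D\psi(L_0)\,\xi.\tag{2}$$

The theorem involves neither the dimensions nor a smoothness constant. It covers all moments and exponential moments of any norm of the increment. For scalar $\psi$ it gives

$$\|\psi(L_t)-\psi(L_0)\|_{\mathbb L_q}\le\gamma_q\sqrt{2t}\,\|\nabla\psi(L_0)\|_{\mathbb L_q},\qquad q\ge1.\tag{3}$$

To state the consequence for LMC, let $\nu_k$ be the law of $\vartheta_k$. For $q\ge2$, set

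$$M_{\rm av}=\frac1p\int\operatorname{tr}\nabla^2f\,d\pi,\qquad R_q^2=\|\operatorname{tr}\nabla^2f\|_{\mathbb L_{q/2}(\pi)}+(q-2)M.$$

**Theorem 2.** *Let $f\in C^2(\mathbb R^p)$ satisfy $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ with $m>0$, and let $0<h\le1/M$. For all $q\ge2$ and $k\ge0$,*

$$\mathsf W_q(\nu_k,\pi)\le(1-mh)^k\,\mathsf W_q(\nu_0,\pi)+(1+\sqrt{2\varkappa})\,hR_q.\tag{4}$$

*Here $R_2=\sqrt{M_{\rm av}p}$ and, for every $q\ge2$,*

$$R_q\le\sqrt{M_{\rm av}p}+3.5\sqrt{Mq}.\tag{5}$$

*Moreover, the chain can be coupled with a sequence $X_k\sim\pi$ having the following property. For every $N\geq1$ and $q\ge2$, with probability at least $1-Ne^{-q}$,*

$$\|\vartheta_k-X_k\|\le(1-mh)^k\|\vartheta_0-X_0\|+e\,(1+\sqrt{2\varkappa})\,hR_q\quad\text{for all }k\le N.\tag{6}$$

For $q=2$, the last term of (4) is at most $2.42\,h\sqrt{\varkappa M_{\rm av}p}$. Anonymous (2026) has the constant $3.6$, under the stronger restriction $h\le1/(m+M)$. The main gain is that the same order holds for all $q$ up to $M_{\rm av}p/M$. It also holds with high probability along trajectories whose length is exponential in that ratio.

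**Sharpness.** The constant $\tau_m(t)$ cannot be lowered for any $m$ or $t$. Take $\pi=\mathcal N(0,1/m)$ and $\Phi=|\cdot|$, and let $\psi$ run through increasing smooth approximations of $\mathbf 1_{(0,\infty)}$. The left-hand expectation tends to $\mathbf P(L_0L_t<0)$, which equals $\frac12\gamma_1^2\arccos(e^{-mt})$ by Sheppard's formula. The right-hand expectation tends to $\tau_m(t)\gamma_1\pi(0)$, which is the same number. Letting $m\downarrow0$ treats $m=0$.

For bounded $\varkappa$, the order in Theorem 2 is also optimal. Let $\pi$ be Gaussian with precision eigenvalues $a_i$ and $M=\max_ia_i$. Along the $i$th eigenvector, the invariant law $\nu_\infty$ of LMC has standard deviation

$$a_i^{-1/2}(1-ha_i/2)^{-1/2}\ge a_i^{-1/2}+h\sqrt{a_i}/4.$$

Using $\mathsf W_q\ge\mathsf W_2$, and separately projecting on the top eigenvector, we get

$$\mathsf W_q(\nu_\infty,\pi)\ge\tfrac h4\max\big(\sqrt{M_{\rm av}p},\ \gamma_q\sqrt M\big),\qquad\text{where }\gamma_q\asymp\sqrt q.$$

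We do not study the optimality of the factor $\sqrt\varkappa$.

**The role of convexity.** Since (1) holds for nonconvex potentials, one might expect the same of (3). This fails for every $q\ne2$, already in dimension one.

**Proposition 1.** *Let $C_q\in(0,\infty]$ be the smallest constant that can replace $\gamma_q$ in (3) for all $t>0$, all smooth Lipschitz $\psi:\mathbb R\to\mathbb R$, and all smooth $f:\mathbb R\to\mathbb R$ with $f''$ bounded and $e^{-f}$ integrable. Then $C_q=\infty$ for $1\le q<2$, and $C_q>\gamma_q$ for $q>2$.*

## 3 Key lemma

The proof of (1) expands a square, which is not possible for a general convex function. We use instead an exact description of how the law of $(L_0,L_t)$ evolves. It changes as if $L_t$ stood still and $L_0$ moved with a Gaussian velocity independent of $L_0$.

Call $f$ *regular* if it is smooth and its derivatives of order at least two are bounded. Write $\nabla_1$ and $\mathfrak L_1$ for operators acting on the first of two arguments.

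**Lemma 1.** *Let $f$ be regular with $\nabla^2f\succcurlyeq m\mathbf I_p$ and $m\ge0$, and fix $t>0$. On an enlarged probability space there is a vector $\zeta_t\sim\mathcal N(0,\mathbf I_p)$, independent of $L_0$, such that for every $\Theta\in C_b^\infty(\mathbb R^p\times\mathbb R^p)$,*

$$\frac d{dt}\mathbf E\,\Theta(L_0,L_t)=-\tau_m'(t)\,\mathbf E\big[\nabla_1\Theta(L_0,L_t)^\top\zeta_t\big].\tag{7}$$

The proof combines reversibility with two classical tools. One is the derivative formula of Bismut and Elworthy & Li (1994). The other is Maurey's completion of a martingale to a Gaussian vector, recorded in Eldan & Lehec (2014, Proposition 9).

## 4 Proof of the key lemma

The Jacobian $J_s$ of $x\mapsto L_s^x$ solves $\dot J_s=-\nabla^2f(L_s^x)J_s$ with $J_0=\mathbf I_p$. Hence $\|J_s\|_{\rm op}\le e^{-ms}$. Put

$$A=\int_0^te^{2ms}ds,\qquad S^x=A^{-1/2}\int_0^te^{2ms}J_s^\top dW_s.$$

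For $u\in C_b^\infty$, Itô's formula gives

$$u(L_t^x)=P_tu(x)+\sqrt2\int_0^t\nabla P_{t-s}u(L_s^x)^\top dW_s.$$

The chain rule gives $\mathbf E[J_s^\top\nabla P_{t-s}u(L_s^x)]=\nabla P_tu(x)$. The Itô isometry therefore yields $\mathbf E[u(L_t^x)S^x]=\sqrt{2A}\,\nabla P_tu(x)$, that is,

$$\nabla P_tu(x)=\tau_m'(t)\,\mathbf E[u(L_t^x)S^x].\tag{8}$$

The vector field $w(x)=\mathbf E[\nabla_1\Theta(x,L_t^x)]$ is bounded and has bounded derivative. Integration by parts gives $\int(\operatorname{div}w-\nabla f^\top w)\,d\pi=0$. To compute the divergence, differentiate both occurrences of $x$, using (8) for the second. With $S=S^{L_0}$, this gives

$$\mathbf E[\mathfrak L_1\Theta(L_0,L_t)]+\tau_m'(t)\,\mathbf E[\nabla_1\Theta(L_0,L_t)^\top S]=0.$$

On the other hand, reversibility, Itô's formula and reversibility again show that

$$\frac d{dt}\mathbf E\,\Theta(L_0,L_t)=\frac d{dt}\mathbf E\,\Theta(L_t,L_0)=\mathbf E[\mathfrak L_1\Theta(L_t,L_0)]=\mathbf E[\mathfrak L_1\Theta(L_0,L_t)].\tag{9}$$

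Thus (7) holds with $S$ in place of $\zeta_t$.

Let $B$ be a Brownian motion independent of $(L_0,W)$. With $J_s$ evaluated at $x=L_0$, define

$$\zeta_t=S+A^{-1/2}\int_0^te^{ms}\big(\mathbf I_p-e^{2ms}J_s^\top J_s\big)^{1/2}dB_s.$$

The square root exists because $\|J_s\|_{\rm op}\le e^{-ms}$. Given $L_0$, the vector $\zeta_t$ is the terminal value of a continuous martingale whose bracket at time $r$ is the deterministic matrix $A^{-1}\int_0^re^{2ms}ds\,\mathbf I_p$. By Lévy's theorem, its conditional law is $\mathcal N(0,\mathbf I_p)$. Finally, $\mathbf E[\zeta_t\mid L_0,W]=S$, which proves (7). $\square$

## 5 Proof of Theorem 1

Suppose first that $f$ is regular, $\psi\in C_c^\infty$, and $\Phi$ is smooth, convex and Lipschitz. Write $\tau=\tau_m$ and set

$$\Theta_s(x,y)=\tau(s)\,\Phi\Big(\frac{\psi(y)-\psi(x)}{\tau(s)}\Big),\qquad U_t=\frac{\psi(L_t)-\psi(L_0)}{\tau(t)}.$$

Each $\Theta_s$ lies in $C_b^\infty$. By (9), the map $(s,t)\mapsto\mathbf E\,\Theta_s(L_0,L_t)$ is $C^1$ on $(0,\infty)^2$. At $s=t$ and $(x,y)=(L_0,L_t)$,

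$$\partial_s\Theta_s=\tau'(t)\big\{\Phi(U_t)-\nabla\Phi(U_t)^\top U_t\big\},\qquad\nabla_1\Theta_s=-D\psi(L_0)^\top\nabla\Phi(U_t).$$

Let $G(t)=\mathbf E\,\Theta_t(L_0,L_t)=\tau(t)\,\mathbf E\Phi(U_t)$. Lemma 1 and the convexity of $\Phi$ give

$$\begin{aligned}G'(t)&=\tau'(t)\,\mathbf E\Big[\Phi(U_t)+\nabla\Phi(U_t)^\top\big(D\psi(L_0)\zeta_t-U_t\big)\Big]\\&\le\tau'(t)\,\mathbf E\Phi\big(D\psi(L_0)\zeta_t\big)=\tau'(t)\,\mathbf E\Phi\big(D\psi(L_0)\xi\big).\end{aligned}$$

Since $\Phi$ is Lipschitz, $G(0+)=0$. Integrating, we obtain $\mathbf E\Phi(U_t)\le\mathbf E\Phi(D\psi(L_0)\xi)$. For fixed $t$, apply this to the function $\Phi(\tau(t)\,\cdot)$ to get

$$\mathbf E\Phi\big(\psi(L_t)-\psi(L_0)\big)\le\mathbf E\Phi\big(\tau(t)D\psi(L_0)\xi\big).\tag{10}$$

We now remove the three extra assumptions in turn.

*The potential.* Let $g=f-\frac m2\|\cdot\|^2$ and $g_j(x)=\min_y\{g(y)+\frac j2\|x-y\|^2\}$. These Moreau envelopes are convex, have $j$-Lipschitz gradients, and increase to $g$. Let $\phi_j$ be a smooth even probability density supported in the ball of radius $1/j$, and put $f_j=g_j*\phi_j+\frac m2\|\cdot\|^2$. Then $f_j$ is regular and $\nabla^2f_j\succcurlyeq m\mathbf I_p$.

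Since $g_j\le g_j*\phi_j\le g_j+1/(2j)$, we have $f_j\to f$ pointwise. By convexity, $\nabla f_j\to\nabla f$ locally uniformly. The common minorant $g_1+\frac m2\|\cdot\|^2$ grows at least linearly, so the densities $\pi_j\propto e^{-f_j}$ converge to $\pi$ in total variation. The monotonicity of $\nabla f_j$ shows that the corresponding diffusions, driven by the same noise, satisfy

$$\|L_t^{x,j}-L_t^x\|\le\int_0^t\|(\nabla f_j-\nabla f)(L_s^x)\|\,ds\longrightarrow0\quad\text{a.s.}$$

Both sides of (10) therefore pass to the limit by bounded convergence.

*The observable.* Cutting off and mollifying gives $\psi_j\in C_c^\infty$ with $\psi_j\to\psi$ and $D\psi_j\to D\psi$ in $\mathbb L_1(\pi)$. As $\Phi$ is Lipschitz, (10) passes to the limit.

*The test function.* A Lipschitz convex function is a uniform limit of smooth Lipschitz convex functions. A general convex function is an increasing limit of maxima of finitely many affine functions. Monotone convergence completes the proof. $\square$

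## 6 Proof of Theorem 2

Pedrotti & Whalley (2026) compare LMC with the diffusion and solve a Poisson equation to split the local error into a telescoping term and a martingale increment. We keep such a splitting, but compare LMC with the proximal sampler of Lee et al. (2021). For that chain the telescoping term is explicit, and Theorem 1 controls the conditional law of the martingale increment.

### 6.1 Coupling one step

For $y\in\mathbb R^p$, let $\pi_y(x)\propto\exp\{-f(x)-\|x-y\|^2/(2h)\}$.

**Lemma 2.** *There are random vectors $X\sim\pi_y$, $\eta\sim\mathcal N(0,\mathbf I_p)$ and $V$, with joint law measurable in $y$, such that*

$$X+h\nabla f(X)=y+\sqrt h\,\eta-V,\qquad V\le_{\rm cx}h^{3/2}\,\nabla^2f(X)\,\xi.$$

*Proof.* Let $(Z_s)_{s\ge0}$ be the stationary Langevin diffusion of $\pi_y$. Set $X=Z_0$ and

$$\sqrt h\,\eta=Z_0-y+\int_0^\infty e^{-s/h}\nabla f(Z_s)\,ds,\qquad V=\int_0^\infty e^{-s/h}\big(\nabla f(Z_s)-\nabla f(Z_0)\big)ds.$$

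The stated identity and the measurability follow from this construction. Variation of constants in the equation for $Z$ gives

$$Z_T-y+\int_0^Te^{-s/h}\nabla f(Z_{T-s})\,ds=e^{-T/h}(Z_0-y)+\sqrt2\int_0^Te^{-(T-s)/h}dW_s.$$

By reversibility, the left-hand side has the law of $Z_0-y+\int_0^Te^{-s/h}\nabla f(Z_s)\,ds$. As $T\to\infty$, the latter tends to $\sqrt h\,\eta$, while the right-hand side tends in law to $\mathcal N(0,h\mathbf I_p)$. Hence $\eta$ is standard Gaussian.

The function $\rho(s)=h^{-3/2}e^{-s/h}\tau_{1/h}(s)$ is a probability density on $(0,\infty)$, because its integral is $\int_0^1\arccos u\,du=1$. Furthermore,

$$V=\int_0^\infty h^{3/2}\,\frac{\nabla f(Z_s)-\nabla f(Z_0)}{\tau_{1/h}(s)}\,\rho(s)\,ds.$$

The potential of $\pi_y$ is $(1/h)$-strongly convex. By Theorem 1 with $\psi=\nabla f$, the fraction is dominated in the convex order by $\nabla^2f(X)\xi$ for each $s$. Jensen's inequality with respect to $\rho$ concludes the proof. $\square$

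### 6.2 The recursion

Start from any coupling of $\vartheta_0$ with $X_0\sim\pi$. At step $k$, draw a fresh standard Gaussian vector $\eta_k'$ and set $Y_k=X_k+\sqrt h\,\eta_k'$. Let $\mathscr G_k$ be generated by everything drawn so far. Given $\mathscr G_k$, draw $(X_{k+1},\eta_k,V_k)$ from Lemma 2 with $y=Y_k$.

If $X_k\sim\pi$, then $\pi_y$ is the law of $X_k$ given $Y_k=y$, so $X_{k+1}\sim\pi$. Also, $\eta_k$ is independent of $\mathscr G_k$. The vectors $\xi_{k+1}=(\eta_k'+\eta_k)/\sqrt2$ are therefore i.i.d. standard Gaussian and independent of $(\vartheta_0,X_0)$.

Use them to drive both $(\vartheta_k)$ and a second LMC chain $(\vartheta_k')$ with $\vartheta_0'=X_0$. The map $x\mapsto x-h\nabla f(x)$ is $(1-mh)$-Lipschitz, so

$$\|\vartheta_k-\vartheta_k'\|\le(1-mh)^k\|\vartheta_0-X_0\|.\tag{11}$$

Put $g_k=h\nabla f(X_k)$ and $\Delta_k=\vartheta_k'-X_k-g_k$. Write $\nabla f(\vartheta_k')-\nabla f(X_k)=H_k(\vartheta_k'-X_k)$, where $H_k$ is the average of $\nabla^2f$ over the segment between the two points. Lemma 2 says that $X_{k+1}+g_{k+1}=X_k+\sqrt{2h}\,\xi_{k+1}-V_k$. Subtracting this from the LMC update gives

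$$\Delta_{k+1}=A_k+V_k,\qquad A_k=(\mathbf I_p-hH_k)\Delta_k-hH_kg_k.$$

As in Pedrotti & Whalley (2026), convexity of the square in an eigenbasis of $H_k$ yields

$$\|A_k\|^2\le(1-mh)\|\Delta_k\|^2+Mh\|g_k\|^2.\tag{12}$$

To bound $g_k$, integrate by parts:

$$\int\|\nabla f\|^qd\pi=\int\operatorname{div}\big(\|\nabla f\|^{q-2}\nabla f\big)d\pi\le\int\|\nabla f\|^{q-2}\big(\operatorname{tr}\nabla^2f+(q-2)M\big)d\pi.$$

Hölder's inequality then gives

$$\|g_k\|_{\mathbb L_q}\le hR_q.\tag{13}$$

Let $B_k=h^{3/2}\nabla^2f(X_{k+1})$ and $u(s)=\mathbf E\|A_k+\sqrt s\,B_k\xi\|^q$. The vector $A_k$ is $\mathscr G_k$-measurable. Applying Lemma 2 conditionally on $\mathscr G_k$ to the convex function $v\mapsto\|A_k+v\|^q$, we get $\mathbf E\|\Delta_{k+1}\|^q\le u(1)$. Gaussian integration by parts in $\xi$ gives

$$u'(s)\le\frac q2\,\mathbf E\Big[\|A_k+\sqrt s\,B_k\xi\|^{q-2}\big(\|B_k\|_{\rm F}^2+(q-2)\|B_k\|_{\rm op}^2\big)\Big]\le\frac q2\,u(s)^{1-2/q}\,Mh^3R_q^2.$$

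The last step uses Hölder's inequality, $X_{k+1}\sim\pi$, and $\|\nabla^2f\|_{\rm F}^2\le M\operatorname{tr}\nabla^2f$. Thus $u(1)^{2/q}\le u(0)^{2/q}+Mh^3R_q^2$. Taking $\mathbb L_{q/2}$ norms in (12) and using (13), we find

$$\|\Delta_{k+1}\|_{\mathbb L_q}^2\le(1-mh)\|\Delta_k\|_{\mathbb L_q}^2+2Mh^3R_q^2.$$

Since $\Delta_0=-g_0$, induction gives $\|\Delta_k\|_{\mathbb L_q}^2\le2\varkappa h^2R_q^2$ for all $k$. Hence

$$\|\vartheta_k'-X_k\|_{\mathbb L_q}\le(1+\sqrt{2\varkappa})\,hR_q.\tag{14}$$

With an optimal initial coupling, (11) and (14) give (4). The construction after time zero does not depend on $q$. Markov's inequality in (14), a union bound over $1\le k\le N$, and (11) give (6).

### 6.3 From moments of the Hessian to its mean

It remains to prove (5). We show that the trace of the Hessian rarely exceeds its mean by much, although no modulus of continuity is assumed for it.

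**Lemma 3.** *For every $s>0$,*

$$\pi\Big(\sqrt{\operatorname{tr}\nabla^2f}>\sqrt{M_{\rm av}p}+(1+\sqrt2)\sqrt{Ms}\Big)\le2e^{-s}.$$

*Proof.* Write $r=\|\nabla f\|$. By (13) with $q=2$, we have $\int r\,d\pi\le R_2$. We first bound the tail of $r$ by the Prékopa–Leindler method of Bobkov & Ledoux (2000).

Let $a\in(0,1)$, $\lambda>0$ and $z=ax+(1-a)y$. Convexity and $M$-smoothness give the standard inequality

$$f(x)\ge f(z)+\nabla f(z)^\top(x-z)+\frac{\|\nabla f(x)-\nabla f(z)\|^2}{2M},$$

and likewise for $y$. Averaging the two,

$$\frac{af(x)+(1-a)f(y)-f(z)}{a(1-a)}\ge\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2M}\ge\lambda r(x)-\lambda r(y)-\frac{M\lambda^2}2.$$

The Prékopa–Leindler inequality now yields

$$\Big(\int e^{(1-a)\lambda r}d\pi\Big)^a\Big(\int e^{-a\lambda r}d\pi\Big)^{1-a}\le e^{a(1-a)M\lambda^2/2}.$$

By Jensen's inequality, the second integral is at least $e^{-a\lambda R_2}$. Taking $a$th roots and letting $a\downarrow0$ gives $\int e^{\lambda r}d\pi\le e^{\lambda R_2+M\lambda^2/2}$. Therefore $\pi(r>b)\le e^{-s}$ for $b=R_2+\sqrt{2Ms}$.

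Next, for $c>0$, the map $T(x)=x+(c/M)\nabla f(x)$ is a diffeomorphism of $\mathbb R^p$. Smoothness of $f$ and concavity of the logarithm give

$$f\circ T\le f+\frac cM\Big(1+\frac c2\Big)r^2,\qquad\log\det DT\ge\frac{\log(1+c)}M\operatorname{tr}\nabla^2f\ge\frac{c\operatorname{tr}\nabla^2f}{M(1+c/2)}.$$

The change of variables formula $\int e^{-f\circ T}\det DT=\int e^{-f}$ then implies

$$\int\exp\Big\{\frac cM\Big(\frac{\operatorname{tr}\nabla^2f}{1+c/2}-\Big(1+\frac c2\Big)r^2\Big)\Big\}d\pi\le1.$$

By Markov's inequality, the exponent exceeds $s$ with probability at most $e^{-s}$. Choose $c=\sqrt{Ms}/b$. Outside a set of probability at most $2e^{-s}$,

$$\operatorname{tr}\nabla^2f\le\Big(1+\frac c2\Big)^2b^2+\Big(1+\frac c2\Big)\frac{Ms}c=b^2+2b\sqrt{Ms}+\tfrac34Ms\le\big(b+\sqrt{Ms}\big)^2.\qquad\square$$

A nonnegative variable $Q$ with $\mathbf P(Q>s)\le2e^{-s}$ satisfies $\mathbf EQ^{q/2}\le2\Gamma(1+q/2)\le q^{q/2}$ for $q\ge2$. Lemma 3 therefore gives

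$$\|\operatorname{tr}\nabla^2f\|_{\mathbb L_{q/2}(\pi)}^{1/2}\le R_2+(1+\sqrt2)\sqrt{Mq}.$$

Hence $R_q\le R_2+(2+\sqrt2)\sqrt{Mq}$. This proves (5) and completes the proof of Theorem 2. $\square$

## 7 Proof of Proposition 1: nonconvex potentials

**The case $1\le q<2$.** We use a high barrier. Fix smooth, compactly supported functions $\beta,\chi:\mathbb R\to[0,1]$ such that $\beta$ is supported in $(-1,1)$, $\beta=1$ on $[-\frac12,\frac12]$, and $\chi=1$ on $[-1,1]$. For large $K$, set

$$f(x)=x^2/2+\beta(x)\log K,\qquad\psi'=\chi e^f.$$

Then $\mathfrak L\psi=\chi'e^{x^2/2}$. With constants independent of $K$,

$$\int e^{-f}\asymp1,\qquad\|\mathfrak L\psi\|_{\mathbb L_2(\pi)}\asymp1,\qquad\sup\psi-\inf\psi\asymp K,\qquad\int|\psi'|^rd\pi\asymp K^{r-1}\quad(r\ge1).$$

The spectral theorem and the inequality $1-e^{-u}\ge u-u^2/2$ give

$$\mathbf E|\psi(L_t)-\psi(L_0)|^2=2\int\psi\,(\psi-P_t\psi)\,d\pi\ge2t\|\psi'\|_{\mathbb L_2(\pi)}^2-t^2\|\mathfrak L\psi\|_{\mathbb L_2(\pi)}^2.$$

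The right-hand side is maximal at some $t\asymp K$, where it is of order $K^2$. The increment is bounded by a multiple of $K$, so its $\mathbb L_q$ norm is of order $K$. In contrast, $\sqrt t\,\|\psi'\|_{\mathbb L_q(\pi)}\asymp K^{3/2-1/q}$. The ratio is of order $K^{1/q-1/2}$, which is unbounded.

**The case $q>2$.** For $\varepsilon\in(0,1)$, set

$$f(x)=\sin x+\varepsilon\sqrt{1+x^2},\qquad\psi'(x)=e^{(2/q)\sin x},\qquad w=\frac{\psi''}{\psi'}=\frac2q\cos x.$$

All derivatives of $f$ and $\psi$ of positive order are bounded, and $\psi'$ is bounded away from zero. Put $\delta=\sqrt{2t}$, and let $\varphi$ be the standard Gaussian density. By Girsanov's formula, the density of $(L_0,L_t)$ is

$$\sqrt{\pi(x)\pi(y)}\ \frac1\delta\,\varphi\Big(\frac{y-x}\delta\Big)\,F(x,y),\qquad F(x,y)=\mathbf E\exp\Big\{-\int_0^t\Big(\frac{f'^2}4-\frac{f''}2\Big)(B_s)\,ds\Big\},$$

where $B$ is the bridge of $\sqrt2\,W$ from $x$ to $y$.

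Substitute $x=z-\delta v/2$ and $y=z+\delta v/2$. The following Taylor expansions, with all functions evaluated at $z$, hold up to errors $O(\delta^3e^{C|v|})$, uniformly in $z$ and $\delta\le1$:

$$\frac{\sqrt{\pi(x)\pi(y)}}{\pi(z)}\simeq1-\frac{\delta^2v^2f''}8,\qquad F(x,y)\simeq1-\delta^2\Big(\frac{f'^2}8-\frac{f''}4\Big),$$

$$\Big(\frac{\psi(y)-\psi(x)}{\delta v\,\psi'(z)}\Big)^q\simeq1+\frac{q\delta^2v^2(w'+w^2)}{24}.$$

Multiply these and integrate, using $\int|v|^{q+2}\varphi(v)\,dv=(q+1)\gamma_q^q$. The result is

$$\frac{\mathbf E|\psi(L_t)-\psi(L_0)|^q}{(\gamma_q\delta)^q}=\int(\psi')^qd\pi+\frac{\delta^2}{24}\Lambda+O(\delta^3),\tag{15}$$

where

$$\Lambda=\int(\psi')^q\big\{q(q+1)(w'+w^2)-3(q-1)f''-3f'^2\big\}d\pi.$$

Integration by parts gives $\int(\psi')^qu'\,d\pi=\int(\psi')^qu\,(f'-qw)\,d\pi$ for $u=w$ and for $u=f'$. The integrand then factorizes:

$$\Lambda=-q\int(\psi')^q\big(3f'-(q+1)w\big)\big(f'-(q-1)w\big)d\pi=\frac{(q-2)^2}q\int e^{2\sin x}\cos^2x\,d\pi+O(\varepsilon).$$

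The last integral stays bounded away from zero as $\varepsilon\downarrow0$. Fix $\varepsilon$ small enough that $\Lambda>0$, and then take $t$ small in (15). This violates (3), so $C_q>\gamma_q$. $\square$

## Reproducibility statement

No computations or data are used. Sections 4–7 contain the proofs of all numbered results.

## AI use statement

This manuscript, including its proofs, was produced by an AI system (Claude). It has not been checked by a human or a proof assistant.
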